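# Multiple-Function Approximated Coded Computing with One Share per Worker: Lower Bounds and the Gain from Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded computing protects a distributed computation against stragglers. Borah, Kim, Harshan, Kruglik and Kiah recently extended Berrut approximated coded computing to $L$ functions on $K$ data blocks, split into groups of sizes $K_1\le\dots\le K_L$. Each worker receives one share, evaluates the functions on it, and returns one masked sum. They bound the error of two constructions from above, but give no lower bound.

We prove lower bounds for arbitrary shares, masks and decoders. We assume $s$ worst-case stragglers, affinely independent blocks, and a scheme that does not depend on the functions. For $2\le D\le s$, the minimum number of workers that recovers all polynomials of degree at most $D$ exactly is
$$D(K-1)+s+1+\sum_{\ell=2}^{L}\min\{K_\ell,\;s+1-D\}.$$
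The same number is necessary and sufficient for the error on smooth non-polynomial functions to be bounded by a multiple of their derivatives of order $D+1$.

We then allow a relative error $\epsilon\in(0,1)$ on polynomials, measured against the largest of the $L$ function values at a block. However small $\epsilon$ is, the last sum falls to $L-1$, and no further. The construction clusters the encoding points, and its coefficients may grow as $\epsilon\to0$. Finally, an explicit scheme shows that the displayed formula fails for $D=1$.

## I. Introduction

Coded computing adds redundancy to the tasks given to workers, so that a master can finish without waiting for stragglers. Lagrange coded computing (LCC) [1] evaluates one polynomial of degree $D$ on $K$ blocks with $D(K-1)+s+1$ workers, of which $s$ may straggle. Among linear schemes, the better of LCC and replication is optimal [1]. Berrut approximated coded computing (BACC) [2] treats non-polynomial functions by rational interpolation, and spline-based schemes [3], [4] improve its approximation error. Each of these frameworks concerns one function.

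For several functions on different groups of blocks, Kim, Kruglik and Kiah [5] introduced product-polynomial masks. Their scheme sends every worker $L$ shares, one for each function. Borah *et al.* [6] moved to the analog domain and to a single share, common to all the functions. They analyzed product masks and proposed masks built from the Berrut basis. Both kinds have a *group-selection property*: at the encoding point of a block, the masks of all unwanted functions vanish. The error bounds of [6] involve the encoded functions and their first two derivatives. They leave open how much other masks, encoders or decoders could gain, and when joint computation beats dividing the workers among the functions.

We address these questions in the one-share model of [6], for worst-case stragglers, affinely independent blocks, and schemes that do not depend on the functions. We make three contributions.

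(i) For every $D\ge2$, we find the minimum number of workers that recovers polynomials of degree at most $D$ exactly (Theorem 1). This is also the minimum number for accuracy of order $D+1$ on smooth non-polynomial functions (Corollary 1). The lower bound for exact recovery even covers continuously differentiable nonlinear joint functions.

(ii) For every $D\ge1$ and $0<\epsilon<1$, we find the minimum number when the error on such polynomials may be $\epsilon$ times the largest function value at the block (Theorem 2). For one function, this relaxation saves nothing. For $L$ functions and $D\le s$, each additional function then costs one worker, whatever the size of its group. The optimal construction gives up group selection (Section III-B).

(iii) For exact recovery with $D=1$, we determine the number of workers added by the extra functions within a factor of two. We also give a scheme that beats every combination of product masks and worker partitioning (Theorem 3).

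The closest lower bound is the single-function converse of [1], whose induction on the degree we reuse in Lemma 1. The main new step is Lemma 2, a dimension count in the spirit of Singleton-type bounds for products of codes [7]. The closest separation between exact and approximate recovery is due to Jeong *et al.* [8]. They cluster the *evaluation* points of a matrix-multiplication code to suppress unwanted terms, whereas we cluster the *encoding* points to lower the degree of the masks. The precision required by the approach of [8] is studied in [9]. Our lower bounds do not apply to the $L$-share scheme of [5].

## II. System Model and Problem Formulation

A master holds blocks $\mathbf X_1,\dots,\mathbf X_K\in\mathbb R^d$. The index set $[K]$ is partitioned into groups $G_1,\dots,G_L$ of sizes $1\le K_1\le\dots\le K_L$, and $\ell(i)$ denotes the group containing $i$. The master wants
$$Y_i=\psi_{\ell(i)}(\mathbf X_i),\qquad i\in[K],$$
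where $\psi_\ell:\mathbb R^d\to\mathbb R$. Matrix-valued functions are processed entry by entry, as in [6]. There are $N$ workers, and any set of at most $s$ of them may straggle, where $s\ge1$.

We assume throughout that the blocks are affinely independent, which holds for generic data when $d\ge K-1$. Only the lower bounds use this assumption. A *scheme* has three parts. Each may depend on the blocks, but not on the functions.

*1) Encoding:* The master chooses arbitrary shares $\mathbf U_1,\dots,\mathbf U_N\in\mathbb R^d$.

*2) Distribution of Shares and Joint Computation:* Worker $n$ has a mask $\mathbf q_n=(q_{n1},\dots,q_{nL})\in\mathbb R^L$. It receives $\mathbf U_n$ and returns
$$y_n=\sum_{\ell=1}^L q_{n\ell}\,\psi_\ell(\mathbf U_n).\tag{1}$$

*3) Reconstruction:* For each responding set $\mathcal S$ with $|\mathcal S|\ge N-s$, an arbitrary decoder maps $(y_n)_{n\in\mathcal S}$ to estimates $\widehat Y_1,\dots,\widehat Y_K$.

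This model contains all three single-round schemes of [6]. For $0\le\epsilon<1$, we call a scheme *$(D,\epsilon)$-accurate* if
$$|\widehat Y_i-Y_i|\le\epsilon\max_{r\in[L]}|\psi_r(\mathbf X_i)|\tag{2}$$
for every $i$, every responding set, and all polynomials $\psi_1,\dots,\psi_L$ of degree at most $D$. The case $\epsilon=0$ is exact recovery. Our question is: *what is the smallest number $N_\epsilon(D)$ of workers in a $(D,\epsilon)$-accurate scheme?*

For $D\le s$, we write
$$\sigma\triangleq s+1-D,\qquad \Delta\triangleq\sum_{\ell=2}^L\min\{K_\ell,\sigma\}.$$
In this notation, LCC for a single function uses $DK+\sigma$ workers.

## III. Distributed Computing Schemes for Multiple Functions

Replicating each computation $s+1$ times is exact for all functions and uses $K(s+1)$ workers. In this section we assume $1\le D\le s$. We first change the decoder in the schemes of [6], and then present the new construction.

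### A. Existing Constructions with Polynomial Reconstruction

For distinct, monotonically ordered encoding points $\alpha_1,\dots,\alpha_K$, the Berrut encoder is $\mathbf u(z)=\sum_i\phi_i(z)\mathbf X_i$, where
$$\phi_i(z)=\frac{(-1)^i\prod_{j\ne i}(z-\alpha_j)}{b(z)},\qquad b(z)=\sum_{i=1}^K(-1)^i\prod_{j\ne i}(z-\alpha_j).$$
The polynomial $b$ has no real zeros [10], and $\mathbf u(\alpha_i)=\mathbf X_i$. Worker $n$ receives $\mathbf u(\beta_n)$, where the $\beta_n$ are any distinct reals. Both $b$ and $b\mathbf u$ are polynomials of degree at most $K-1$. Hence, if $\deg\psi\le D$, then
$$b(z)^D\psi(\mathbf u(z))\ \text{ is a polynomial of degree at most } D(K-1).\tag{3}$$

*1) Product masks:* Let $P_\ell(z)=\prod_{j\notin G_\ell}(z-\alpha_j)$ and $h_{\rm P}=\sum_\ell P_\ell\,\psi_\ell(\mathbf u)$. Worker $n$ returns $h_{\rm P}(\beta_n)$. By (3), $b^Dh_{\rm P}$ is a polynomial of degree at most $D(K-1)+K-K_1$. The master interpolates it and obtains $Y_i=h_{\rm P}(\alpha_i)/P_{\ell(i)}(\alpha_i)$. This uses $DK+\sigma+K-K_1$ workers.

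*2) Berrut masks:* Let $M_\ell=\sum_{i\in G_\ell}\phi_i$ and $h_{\rm B}=\sum_\ell M_\ell\,\psi_\ell(\mathbf u)$. Now $b^{D+1}h_{\rm B}$ is a polynomial of degree at most $(D+1)(K-1)$, and $Y_i=h_{\rm B}(\alpha_i)$. This uses $DK+\sigma+K-1$ workers.

*3) Worker partitioning:* By (3), a group served on its own uses $DK_\ell+\sigma$ workers.

We can combine these. Serve group 1 and all groups with $K_\ell\le\sigma$ together by product masks, and serve every other group on its own. Adding the counts gives
$$N_0(D)\le DK+\sigma+\Delta.\tag{4}$$

### B. Proposed Clustered Construction

Group selection forces a polynomial mask for group $\ell$ to have $K-K_\ell$ zeros. If the encoding points of each group lie close together, then one zero per unwanted group makes the mask small at all of its points.

Number the blocks so that $\ell(i)$ is nondecreasing. For $\eta>0$, set
$$\alpha_i=\ell(i)+i\eta,\qquad Q_\ell(z)=\prod_{r\in[L]\setminus\{\ell\}}\frac{z-r}{\ell-r},\qquad h_{\rm C}=\sum_{\ell=1}^LQ_\ell\,\psi_\ell(\mathbf u).$$
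Worker $n$ returns $h_{\rm C}(\beta_n)$. By (3), $b^Dh_{\rm C}$ is a polynomial of degree at most $D(K-1)+L-1$. With $DK+\sigma+L-1$ workers, the master can interpolate it and output
$$\widehat Y_i=h_{\rm C}(\alpha_i)=\sum_{r=1}^LQ_r(\alpha_i)\,\psi_r(\mathbf X_i).$$
Because the share is common, every term here is evaluated at the same block $\mathbf X_i$.

Since $Q_r(\ell)=\delta_{r\ell}$, we have $\sum_r|Q_r(\alpha_i)-\delta_{r,\ell(i)}|=O(\eta)$ as $\eta\to0$. Taking $\eta$ to be a small enough multiple of $\epsilon$ gives (2). Therefore
$$N_\epsilon(D)\le DK+\sigma+L-1\qquad(0<\epsilon<1).\tag{5}$$

**Table I.** Workers used beyond the single-function count $DK+\sigma$.

| Scheme | Additional workers | Recovery in degree $D$ |
|---|---|---|
| Worker-partitioned | $(L-1)\sigma$ | exact |
| Berrut masks | $K-1$ | exact |
| Product masks | $K-K_1$ | exact |
| Clustered | $L-1$ | within any prescribed $\epsilon>0$ |

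## IV. Theoretical Analysis

All statements in this section refer to the model of Section II. The theorems are proved in the Appendix.

### A. Exact Recovery and Non-Polynomial Functions

**Theorem 1.** *Let $D\ge2$, and let the blocks be affinely independent. Then*
$$N_0(D)=\begin{cases}D(K-1)+s+1+\displaystyle\sum_{\ell=2}^L\min\{K_\ell,\,s+1-D\},&D\le s,\\[2mm] K(s+1),&D>s.\end{cases}$$
*The value is unchanged if (1) is replaced by $y_n=H_n(\psi_1(\mathbf U_n),\dots,\psi_L(\mathbf U_n))$, where the scheme may choose any $H_n\in C^1(\mathbb R^L)$.*

For smooth functions, define
$$\rho\triangleq\max_i\|\mathbf X_i-\mathbf X_1\|,\qquad B_{D+1}\triangleq\max_\ell\sup_{\mathbf X}\|\nabla^{D+1}\psi_\ell(\mathbf X)\|.$$

**Corollary 1.** *Under the conditions of Theorem 1, the following hold.*

*(a) If $N\ge N_0(D)$, some scheme has error at most $\Gamma B_{D+1}\rho^{D+1}$ for all $\psi_1,\dots,\psi_L\in C^{D+1}(\mathbb R^d)$. The constant $\Gamma$ depends only on $D$, $s$ and the group sizes.*

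*(b) If $N<N_0(D)$, no scheme satisfies such a bound with any finite $\Gamma$.*

*(c) If $N<N_0(D)$, then for any shares and masks there is a $c>0$ with the following property. Scale the blocks and shares by $\theta\in(0,1]$, and fix any decoder and any tuple of functions $\psi$. Then there is a tuple $g$ of polynomials, of degree at most $D$ and with coefficients in $[-1,1]$, such that the worst-case error on $\psi+g$ is at least $c\theta^D$.*

*Proof.* For (a), use replication or the scheme behind (4). Its masks and linear decoders do not depend on the data. Its shares are fixed affine combinations of the blocks, so they lie within $O(\rho)$ of $\mathbf X_1$. The scheme is exact on the degree-$D$ Taylor polynomials at $\mathbf X_1$. The remainders are $O(B_{D+1}\rho^{D+1})$ at all blocks and shares, and (a) follows by linearity.

For (b), such a bound would force exact recovery whenever $B_{D+1}=0$.

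For (c), the proof of Theorem 1 shows that condition (6) of the Appendix fails with $\epsilon=0$. Hence some tuple $g^0$ of polynomials of degree at most $D$ has at most $s$ nonzero responses and a nonzero desired output. Scale $g^0$ so that its coefficients lie in $[-1,1]$, and let $c$ be the magnitude of that output. The tuple $g(\mathbf X)=\theta^Dg^0(\mathbf X/\theta)$ also has coefficients in $[-1,1]$. On the scaled data, $\psi+g$ and $\psi-g$ give the same responses at all but $s$ workers, while one desired output differs by $2c\theta^D$. The decoder errs by at least $c\theta^D$ on one of them. ∎

### B. Approximate Recovery

**Theorem 2.** *Let $D\ge1$ and $0<\epsilon<1$, and let the blocks be affinely independent. With masked sums (1) and the criterion (2),*
$$N_\epsilon(D)=\begin{cases}D(K-1)+s+L,&D\le s,\\ K(s+1),&D>s.\end{cases}$$

**Remark 1.** The saving has a cost in precision. Fix $N<N_0(D)$ and consider $(D,\epsilon)$-accurate schemes with linear decoders. Their shares, masks and decoding coefficients cannot all stay bounded as $\epsilon\to0$, because a convergent subsequence would give an exact scheme. In the clustered construction these quantities are rational functions of $\eta$. They therefore grow at most polynomially in $1/\epsilon$ when the other parameters are fixed.

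**Remark 2.** The maximum in (2) matters. If the right side is replaced by $\epsilon|Y_i|$, the argument in Appendix A gives (6) with $\epsilon=0$, and the lower bounds for exact recovery apply. On the other hand, if the values $|\psi_r(\mathbf X_i)|$ have a known bound, the clustered construction attains any prescribed positive absolute error on polynomials of degree at most $D$.

### C. Affine Functions

The hypothesis $D\ge2$ in Theorem 1 cannot be removed. For $D=1$ we have $\sigma=s$, and (4) reads $N_0(1)\le K+s+\Delta$.

**Theorem 3.** *Let the blocks be affinely independent.*

*(a) We have $N_0(1)\ge K+s+\Delta/2$. If $L=2$ or $s\ge K-K_1$, then $N_0(1)=K+s+\Delta$.*

*(b) If $L$ and $s$ are even and every $K_\ell$ equals $s$, then $N_0(1)\le\frac74K+\frac s2$. For $L\ge4$, this is smaller than $K+s+\Delta=2K$.*

### D. Theoretical Comparison of the Constructions

Let the groups have equal size and let $2\le D\le s$. By Theorem 1, worker partitioning is optimal for exact recovery when $\sigma\le K_\ell$. In this range, no continuously differentiable joint function saves even one worker. When $\sigma\ge K_\ell$, the product masks of [6] are optimal once their decoder is replaced as in Section III-A. The Berrut masks, decoded in the same way, use $K_\ell-1$ more workers.

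Theorems 1 and 2 can also be solved for $s$.

**Corollary 2.** *Let the groups have equal size, let $D\ge2$, and let $N=DK+t$ with $L\le t\le K$. The largest number of stragglers that a $(D,\epsilon)$-accurate scheme can tolerate is $D-1+\lfloor t/L\rfloor$ for $\epsilon=0$, and $D+t-L$ for $0<\epsilon<1$.*

*Proof.* For $\sigma\ge1$, the two conditions are $\sigma+(L-1)\min\{K/L,\sigma\}\le t$ and $\sigma+L-1\le t$. Both hold at $\sigma=1$. Since $t\le K$, the first is equivalent to $L\sigma\le t$. ∎

When $t$ is much larger than $DL$, an arbitrarily small error thus multiplies the straggler tolerance by nearly $L$.

## V. Numerical Examples

The following values come from the formulas above, not from simulation.

One experimental setting of [6] has $N=100$ workers, of which 40 respond, with $L=4$ and $K_\ell=4$. Its 16 blocks are random $5\times5$ matrices, so they are affinely independent with probability one. With $s=60$ worst-case stragglers,
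$$N_0(1)=88,\qquad N_0(2)=103,\qquad N_\epsilon(2)=94\quad(0<\epsilon<1).$$
Applied to the product masks with $D=1$, the proof of Corollary 1(a) gives error $O(B_2\rho^2)$ with these 100 workers. No scheme achieves $O(B_3\rho^3)$. Quadratic functions cannot be recovered exactly, yet they can be recovered within any $\epsilon>0$ in the sense of (2).

The gap can also be a constant fraction of the workers. If $K_\ell=\sigma=L$ and $D\ge2$, then
$$N_0(D)=(D+1)K,\qquad N_\epsilon(D)=DK+2\sqrt K-1.$$
For $D=2$ and $L=32$, these numbers are 3072 and 2111.

## VI. Summary and Future Directions

In the model of Section II, we determined the minimum number of workers for exact recovery in every degree $D\ge2$, and for approximate recovery under (2) in every degree $D\ge1$. The two numbers agree for one function and can differ by a factor approaching $3/2$ for many functions.

The exact value of $N_0(1)$ remains open in general. So do the optimal counts under an absolute-error criterion, with unequal degrees, or with several shares per worker. We have not optimized numerical stability, and the constant $\Gamma$ in Corollary 1 can be large.

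## Appendix

### A. Reduction to Linear Algebra

Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^K$. By affine independence, there is an affine map $\lambda:\mathbb R^d\to\mathbb R^K$ with $\lambda(\mathbf X_i)=\mathbf e_i$. Put $\mathbf p_n=\lambda(\mathbf U_n)$.

A *form* is a homogeneous polynomial on $\mathbb R^K$. For a tuple $f=(f_1,\dots,f_L)$ of forms of degree $D$, define the response vector $y(f)\in\mathbb R^N$ by
$$y_n(f)=\sum_\ell q_{n\ell}f_\ell(\mathbf p_n).$$
The *outputs* of $f$ are the numbers $f_{\ell(i)}(\mathbf e_i)$. These are the responses and desired outputs for the functions $\psi_\ell=f_\ell\circ\lambda$, which have degree at most $D$.

For integers $D,s\ge0$, call a family $(\mathbf p_n,\mathbf q_n)_n$ a *$(D,s,\epsilon)$-system* if every such $f$ with at most $s$ nonzero responses satisfies
$$|f_{\ell(i)}(\mathbf e_i)|\le\epsilon\max_r|f_r(\mathbf e_i)|\qquad\text{for all }i\in[K].\tag{6}$$

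Every $(D,\epsilon)$-accurate scheme gives a $(D,s,\epsilon)$-system. To see this, let the workers with nonzero responses straggle. The master receives only zeros, as it would for the zero functions, for which (2) forces all estimates to be zero. Its estimates for $f$ are therefore zero too, and (2) becomes (6). It suffices to bound the number of workers in a system.

The next lemma adapts the induction in [1, Lemma 1].

**Lemma 1.** *Let $D\ge1$ and $0\le\epsilon<1$. In a $(D,s,\epsilon)$-system, the $\mathbf p_n$ span $\mathbb R^K$. If $s\ge1$, deleting $K$ workers whose $\mathbf p_n$ form a basis leaves a $(D-1,s-1,\epsilon)$-system.*

*Proof.* If a nonzero linear form $x$ vanished at every $\mathbf p_n$, the tuple $(x^D,\dots,x^D)$ would violate (6). So the $\mathbf p_n$ span.

Let $x_1,\dots,x_K$ be the linear forms dual to the deleted basis. Let $f$ have degree $D-1$ and at most $s-1$ nonzero responses among the remaining workers. Given $i$, choose $j$ with $x_j(\mathbf e_i)\ne0$. The form $x_j$ vanishes at all deleted workers but one, so $x_jf$ has at most $s$ nonzero responses in the original system. Apply (6) to $x_jf$ at $i$, and divide by $|x_j(\mathbf e_i)|$. ∎

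If $D>s$, then $s$ applications of Lemma 1 leave a system of degree at least one, which still has at least $K$ workers. Thus $N\ge K(s+1)$. Together with replication, this proves the case $D>s$ of Theorems 1 and 2 for masked sums.

### B. Proof of Theorem 1

**Lemma 2.** *Let $s\ge1$ and $D\in\{1,2\}$, and suppose that a $(D,s,0)$-system with $N$ workers exists. Then there is a set $J\subseteq[L]$ containing $1$ such that*
$$N\ge2K+(s-1)|J|+\sum_{\ell\notin J}K_\ell\qquad\text{if }D=2,\tag{7}$$
$$N\ge K+\max\Big\{s|J|,\;s+\sum_{\ell\notin J}K_\ell\Big\}\qquad\text{if }D=1.\tag{8}$$

*Proof.* We may take a system with the fewest workers. Let $\mathcal V\subseteq\mathbb R^N$ be the space of response vectors, and let $\mathcal C=\mathcal V^\perp$. Products of vectors in $\mathbb R^N$ are entrywise, and $|_E$ denotes restriction to the coordinates in $E$.

By (6), the outputs vanish whenever $y(f)=0$. Hence there are vectors $w_i\in\mathbb R^N$ with
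$$\langle w_i,y(f)\rangle=f_{\ell(i)}(\mathbf e_i)\qquad\text{for all }f.$$
Call $v\in\mathcal V$ *essential* if $\langle w_i,v\rangle\ne0$ for some $i$. By (6), an essential vector has at least $s+1$ nonzero entries.

*Step 1: Parity checks.* We establish two facts.

**(P1)** *For every $n$, some $c\in\mathcal C$ has $c_n\ne0$.*

Otherwise the $n$th unit vector equals $y(g)$ for some $g$. Since $s\ge1$, the outputs of $g$ vanish. Subtracting a multiple of $g$ from any $f$ then makes response $n$ zero without changing the other responses or the outputs. So worker $n$ could be deleted, contrary to minimality.

**(P2)** *If $E$ contains the support of an essential vector, then $\dim\mathcal C|_E\ge s$.*

Choose an essential $v$ with inclusion-minimal support $F\subseteq E$, and choose $i$ with $\langle w_i,v\rangle\ne0$. Suppose the subspace of $\mathcal V$ supported in $F$ had dimension at least two. It would contain some $v'\ne0$ with $\langle w_i,v'\rangle=0$, and a suitable $v-\gamma v'$ would be essential with smaller support. So this subspace has dimension one. Its orthogonal complement in $\mathbb R^F$ is $\mathcal C|_F$, which therefore has dimension $|F|-1\ge s$.

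*Step 2: Layers of workers.* By minimality, no mask $\mathbf q_n$ is zero. The sets
$$E_\ell=\{n:\ q_{n\ell}\ne0,\ \ q_{nr}=0\text{ for all }r<\ell\},\qquad\ell\in[L],$$
therefore partition the workers. Some may be empty.

Let $\mathcal A_\ell$ be the space of linear forms that vanish at $\mathbf p_n$ for all $n\in E_1\cup\dots\cup E_{\ell-1}$. Then $\dim\mathcal A_1=K$, and $\mathcal A_{L+1}=0$ by Lemma 1. Put $a_\ell=\dim\mathcal A_\ell-\dim\mathcal A_{\ell+1}$, so that $\sum_\ell a_\ell=K$. Define
$$J=\{\ell:\ x(\mathbf e_i)\ne0\text{ for some }x\in\mathcal A_\ell\text{ and some }i\in G_\ell\}.$$
Since $\mathcal A_1$ contains every linear form, $1\in J$.

Write $\bar x=(x(\mathbf p_n))_n$ for a form $x$, and write $q^{(\ell)}=(q_{n\ell})_n$. The vector $q^{(\ell)}$ is supported in $E_1\cup\dots\cup E_\ell$ and has no zero on $E_\ell$. Consequently, the space
$$\mathcal R_\ell=\{q^{(\ell)}\bar x:\ x\in\mathcal A_\ell\}$$
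is supported in $E_\ell$ and has dimension $a_\ell$.

*Step 3: Counting within each layer.* Let $\mathcal Z$ be the span of the vectors $c\,\bar g$, where $c\in\mathcal C$ and $g$ is a form of degree $D-1$. Let $t_i$ be the $i$th coordinate form. Put $\widetilde w_i=w_i$ if $D=1$, and $\widetilde w_i=w_i\bar t_i$ if $D=2$.

For a linear form $x$, the vector $q^{(\ell)}\bar x\bar g$ is the response of the tuple with $f_\ell=xg$ and all other entries zero. Hence
$$\langle z,q^{(\ell)}\bar x\rangle=0\ \ (z\in\mathcal Z),\qquad
\langle\widetilde w_i,q^{(\ell)}\bar x\rangle=\begin{cases}x(\mathbf e_i),&i\in G_\ell,\\0,&i\notin G_\ell.\end{cases}\tag{9}$$
Taking $x=t_j$ and $\ell=\ell(j)$ shows that the $\widetilde w_i$ are independent modulo $\mathcal Z$. So the space $\mathcal W=\mathcal Z+\operatorname{span}\{\widetilde w_i\}$ has dimension $\dim\mathcal Z+K$.

If $\ell\notin J$, then by (9) all of $\mathcal W$ is orthogonal to $\mathcal R_\ell$. If $\ell\in J$, this holds for $\mathcal Z+\operatorname{span}\{\widetilde w_i:i\notin G_\ell\}$, which has codimension $K_\ell$ in $\mathcal W$. Counting dimensions in $\mathbb R^{E_\ell}$ gives
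$$|E_\ell|\ge a_\ell+\dim\mathcal W|_{E_\ell}-K_\ell\,\mathbf 1\{\ell\in J\}.$$
Sum over $\ell$ and use $\sum_\ell\dim\mathcal W|_{E_\ell}\ge\dim\mathcal W$. This yields
$$N\ge K+\dim\mathcal Z+\sum_{\ell\notin J}K_\ell.\tag{10}$$

*Step 4: An essential vector in each layer of $J$.* The restrictions $\bar x|_{E_\ell}$, for $x\in\mathcal A_\ell$, form a space of dimension $a_\ell$. Choose $I_\ell\subseteq E_\ell$ of size $a_\ell$, and forms $x_j\in\mathcal A_\ell$ for $j\in I_\ell$, such that $x_j(\mathbf p_{j'})=\delta_{jj'}$ for $j,j'\in I_\ell$. These forms span $\mathcal A_\ell$ modulo $\mathcal A_{\ell+1}$.

Every $x\in\mathcal A_{\ell+1}$ has $q^{(\ell)}\bar x=0$. By (9), it then vanishes at $\mathbf e_i$ for all $i\in G_\ell$. So if $\ell\in J$, there are $j_\ell\in I_\ell$ and $i\in G_\ell$ with $x_{j_\ell}(\mathbf e_i)\ne0$. The response vector $q^{(\ell)}\bar x_{j_\ell}^{\,D}$ is essential. Its support is
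$$F_\ell=\{n\in E_\ell:\ x_{j_\ell}(\mathbf p_n)\ne0\},$$
which is disjoint from $I_\ell\setminus\{j_\ell\}$.

*Step 5: The case $D=1$.* Here $\mathcal Z=\mathcal C$, and $\dim\mathcal C\ge s$ by (P2) applied to $F_1$. Thus (10) gives $N\ge K+s+\sum_{\ell\notin J}K_\ell$.

Also, $|E_\ell|\ge a_\ell$ for every $\ell$. For $\ell\in J$, we have $|E_\ell|\ge a_\ell-1+|F_\ell|\ge a_\ell+s$. Summing gives $N\ge K+s|J|$. This proves (8).

*Step 6: The case $D=2$.* Let $\mathcal Z_\ell\subseteq\mathcal Z$ be the span of the vectors $c\,\bar x$ with $c\in\mathcal C$ and $x\in\mathcal A_\ell$. These vectors vanish on all layers before $E_\ell$. This triangular structure gives
$$\dim\mathcal Z\ge\sum_\ell\dim\mathcal Z_\ell|_{E_\ell}.$$

For $j\in I_\ell$, use (P1) to choose $c^{(j)}\in\mathcal C$ that is nonzero at $j$. On $I_\ell$, the vectors $c^{(j)}\bar x_j$ are nonzero multiples of distinct unit vectors. Hence $\dim\mathcal Z_\ell|_{E_\ell}\ge a_\ell$.

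Now let $\ell\in J$. The space $\mathcal C\,\bar x_{j_\ell}\subseteq\mathcal Z_\ell$ vanishes on $I_\ell\setminus\{j_\ell\}$. Its restriction to $F_\ell$ has dimension at least $s$ by (P2), because $\bar x_{j_\ell}$ has no zero there. Adding the $a_\ell-1$ vectors $c^{(j)}\bar x_j$ with $j\ne j_\ell$ gives
$$\dim\mathcal Z_\ell|_{E_\ell}\ge a_\ell-1+s.$$

Therefore $\dim\mathcal Z\ge K+(s-1)|J|$. Substituting this in (10) proves (7). ∎

*Completing the proof for masked sums.* Let $2\le D\le s$. Applying Lemma 1 a total of $D-2$ times leaves a $(2,\sigma+1,0)$-system with $N-(D-2)K$ workers. By (7), and since $1\in J$,
$$N\ge DK+\sigma|J|+\sum_{\ell\notin J}K_\ell\ \ge\ DK+\sigma+\sum_{\ell=2}^L\min\{K_\ell,\sigma\}.$$
This matches (4).

*Nonlinear joint functions.* Consider an exact scheme, for any $D\ge2$, with joint functions $H_n\in C^1$. For each responding set $\mathcal S$, let $\Phi_{\mathcal S}$ map a tuple $f$ of forms of degree $D$ to the responses in $\mathcal S$. This is a $C^1$ map on a finite-dimensional space. The rank of its differential is lower semicontinuous, and hence locally constant on a dense open set. Choose $f^0$ in the intersection of these finitely many sets, and put
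$$\mathbf q_n=\nabla H_n\big(f^0_1(\mathbf p_n),\dots,f^0_L(\mathbf p_n)\big).$$
With these masks, the differential of $\Phi_{\mathcal S}$ at $f^0$ is $f\mapsto y(f)|_{\mathcal S}$.

Suppose $y(f)|_{\mathcal S}=0$. By the constant rank theorem, $f$ is the tangent at $f^0$ of a $C^1$ curve on which $\Phi_{\mathcal S}$ is constant. Exact recovery makes the outputs constant on this curve. The outputs are linear functions of the tuple, so those of $f$ vanish. Thus $(\mathbf p_n,\mathbf q_n)_n$ is a $(D,s,0)$-system, and the same lower bounds apply. ∎

### C. Proof of Theorem 2

The case $D>s$ was proved in Appendix A, and (5) is the upper bound for $D\le s$. For the lower bound, apply Lemma 1 a total of $D$ times. This leaves a $(0,s-D,\epsilon)$-system with $N'=N-DK$ workers.

Suppose $N'\le s-D+L-1$. Choose a nonzero $\gamma\in\mathbb R^L$ orthogonal to the masks of $\min\{N',L-1\}$ of these workers. The constant tuple $\gamma$ then has at most $s-D$ nonzero responses. Let $\ell$ maximize $|\gamma_\ell|$. For $i\in G_\ell$, condition (6) gives $|\gamma_\ell|\le\epsilon|\gamma_\ell|$, a contradiction. Hence $N\ge D(K-1)+s+L$. ∎

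### D. Proof of Theorem 3

*(a)* By (8), $N-K-s$ is at least the larger of $s(|J|-1)$ and $\sum_{\ell\notin J}K_\ell$. The sum of these two numbers is at least $\Delta$, which gives the first claim.

Considering $J=\{1\}$ and $|J|\ge2$ separately gives $N-K-s\ge\min\{s,K-K_1\}$. This equals $\Delta$ when $L=2$ or $s\ge K-K_1$, and it then matches (4).

*(b)* We first treat linear functions. The building block uses a partial-fraction structure similar to that of cross subspace alignment codes [11].

Write $s=2k$. Choose disjoint sets $\Omega_1,\dots,\Omega_L\subset\mathbb R$ of size $k$, and let $\pi_\ell(z)=\prod_{\alpha\in\Omega_\ell}(z-\alpha)$. Name the $2k$ blocks of group $\ell$ as $\mathbf X_\alpha$ and $\mathbf X'_\alpha$, for $\alpha\in\Omega_\ell$.

A *team* is specified by a set $T\subseteq[L]$ and by vectors $\mathbf Z_\alpha$ for $\alpha\in\bigcup_{\ell\in T}\Omega_\ell$. It has $(|T|+1)k$ workers, labelled by a set $\mathcal B$ of reals used nowhere else. Let $\omega(z)=\prod_{\beta\in\mathcal B}(z-\beta)$. Let $\mathbf v$ be the vector polynomial of degree less than $|T|k$ with
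$$\mathbf v(\alpha)=-\pi_\ell'(\alpha)\,\omega(\alpha)\,\mathbf Z_\alpha\qquad(\alpha\in\Omega_\ell,\ \ell\in T).$$
Worker $\beta$ receives $\mathbf v(\beta)$ and returns
$$y_\beta=\sum_{\ell\in T}\frac{\psi_\ell(\mathbf v(\beta))}{\pi_\ell(\beta)\,\omega'(\beta)}.$$
For $0\le m<2k$, the rational function $z^m\sum_{\ell\in T}\psi_\ell(\mathbf v(z))/(\pi_\ell(z)\omega(z))$ is $O(z^{-2})$ at infinity. Its residues therefore sum to zero, which gives
$$\sum_{\beta\in\mathcal B}\beta^my_\beta=\sum_{\ell\in T}\sum_{\alpha\in\Omega_\ell}\alpha^m\,\psi_\ell(\mathbf Z_\alpha),\qquad0\le m<2k.\tag{11}$$

The scheme has three kinds of workers.

1. Split $[L]$ into $L/2$ pairs. Each pair has a team of $3k$ workers with $\mathbf Z_\alpha=\mathbf X'_\alpha$.
2. One team of $(L+1)k$ workers has $T=[L]$ and $\mathbf Z_\alpha=-\mathbf X_\alpha-\mathbf X'_\alpha$.
3. For each $\ell$ and each $\alpha\in\Omega_\ell$, one worker with label $\alpha$ returns $\psi_\ell(\mathbf X_\alpha)$.

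Since $K=2kL$, the total is $\frac72kL+k=\frac74K+\frac s2$.

Add (11) over all teams and include the workers of the third kind. The terms cancel by linearity, so
$$\sum_z z^my_z=0,\qquad0\le m<s,$$
where $z$ runs over all worker labels. The labels are distinct, so these Vandermonde equations determine any $s$ missing responses. The master then knows every $\psi_\ell(\mathbf X_\alpha)$. For each pair, (11) is an invertible $2k\times2k$ Vandermonde system, which gives the values $\psi_\ell(\mathbf X'_\alpha)$.

It remains to allow affine functions. Every share above has the form $\sum_i\kappa_{ni}\mathbf X_i$, with a fixed nonzero coefficient vector $(\kappa_{ni})_i$. Choose nonzero reals $\mu_i$ such that $\tau_n=\sum_i\kappa_{ni}\mu_i\ne0$ for all $n$. Write $\psi_\ell(\mathbf X)=\widetilde\psi_\ell(\mathbf X,1)$ with $\widetilde\psi_\ell$ linear, and run the scheme on the blocks $\mu_i(\mathbf X_i,1)$.

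The $n$th share is now $\tau_n(\mathbf U_n,1)$ for some $\mathbf U_n\in\mathbb R^d$. The master sends only $\mathbf U_n$ and multiplies that worker's mask by $\tau_n$. It recovers $\mu_iY_i$ and divides by $\mu_i$. ∎

## References

[1] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," in *Proc. AISTATS*, 2019; arXiv:1806.00939.

[2] T. Jahani-Nezhad and M. A. Maddah-Ali, "Berrut approximated coded computing: Straggler resistance beyond polynomial computing," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 45, no. 1, pp. 111–122, 2023.

[3] P. Moradi, B. Tahmasebi, and M. A. Maddah-Ali, "Coded computing for resilient distributed computing: A learning-theoretic framework," in *Proc. NeurIPS*, 2024.

[4] R. Borah, J. Harshan, and V. Lalitha, "Basis-spline assisted coded computing: Strategies and error bounds," arXiv:2601.10616, 2026.

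[5] W. Kim, S. Kruglik, and H. M. Kiah, "Verifiable coded computation of multiple functions," *IEEE Trans. Inf. Forensics Security*, vol. 19, pp. 8009–8022, 2024.

[6] R. Borah, W. Kim, J. Harshan, S. Kruglik, and H. M. Kiah, "Multiple-function approximated coded computing: Constructions and error bounds," arXiv:2610.16549, 2026.

[7] H. Randriambololona, "An upper bound of Singleton type for componentwise products of linear codes," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[8] H. Jeong, A. Devulapalli, V. R. Cadambe, and F. Calmon, "ε-approximate coded matrix multiplication is nearly twice as efficient as exact multiplication," arXiv:2105.01973, 2021.

[9] J. Wang, Z. Jia, and S. A. Jafar, "Price of precision in coded distributed matrix multiplication: A dimensional analysis," arXiv:2105.07567, 2021.

[10] J.-P. Berrut, "Rational functions for guaranteed and experimentally well-conditioned global interpolation," *Comput. Math. Appl.*, vol. 15, no. 1, pp. 1–16, 1988.

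[11] Z. Jia and S. A. Jafar, "Cross subspace alignment codes for coded distributed batch computation," arXiv:1909.13873, 2019.
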